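# A SHORT CONVERGENCE PROOF FOR AN EXTRAGRADIENT METHOD FOR GENERALIZED VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Fang and He for their extragradient method in $\mathbb{R}^n$. The assumptions are theirs: the variational inequality has a solution, and the multi-valued mapping is continuous, has nonempty compact convex values, and is pseudomonotone with respect to the solution set. One compactness argument shows both that the linesearch is finite and that the closure of the set of iterates contains a solution. No analysis of vanishing step-sizes is needed.

**Key words:** *generalized variational inequality, extragradient method, multi-valued mapping, Armijo-type linesearch, Fejér monotonicity*

**Mathematics Subject Classification:** *47H04, 49J40, 65K15*

## 1 Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F$ assign a nonempty set $F(x)\subset\mathbb{R}^n$ to each $x\in C$. The generalized variational inequality asks for $x^*\in C$ and $\xi\in F(x^*)$ with

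$$\langle \xi,u-x^*\rangle\ge 0,\quad\forall\,u\in C. \tag{1.1}$$

Extragradient methods originate with Korpelevich [7]. For versions with a linesearch and a continuous single-valued mapping, see [5, 6, 9, 11]. Fang and He [3] carried the linesearch of [5] over to multi-valued mappings, and their main result [3, Theorem 3.1] is the global convergence of the resulting method. Our purpose is to prove that theorem more simply.

The only proof for this method that we know is the one in [3]. It first shows by contradiction that each linesearch is finite. It then shows that the product of step-size and residual tends to zero, and extracts convergent subsequences. To exclude vanishing step-sizes, it returns to the last rejected trial points and runs a second limiting argument. Later proofs for related multi-valued methods follow the same plan; see [1, Lemma 3.1 and Theorem 4.10] and [4, Lemma 3.1 and Theorem 3.1].

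The proof below is simpler in three respects. First, the linesearch is analyzed only once, on a compact set where the residual has no zero. Taking this set to be a point shows that the linesearch is finite, and taking it to be the closure of the whole run gives convergence. Secondly, the convergence argument needs no limit of step-size times residual, no subsequence of iterates and no sequence of rejected trial points. Thirdly, the descent estimate comes from two substitutions in a single projection inequality. Apart from elementary compactness, we quote only the two basic properties of the Euclidean projection.

The ingredients have earlier sources. Lemma 2.5 is the estimate of [3, Lemma 2.8 and (3.1)] with a shorter derivation, and it rests on the separating halfspace idea of [6, 9]. Deducing convergence from uniform progress away from the solutions is a classical principle [8, 12]. For single-valued mappings, we recall step-size bounds on compact sets without solutions from Sun's work on projection and contraction methods [10, 11]. Our contribution is to apply this principle in the graph of $F$, where one upper semicontinuous function controls the entire linesearch.

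Write $S$ for the set of points $x^*$ that solve (1.1). As in [3], the standing assumptions are that $S\ne\emptyset$, that $F$ is continuous on $C$ with nonempty compact convex values, and that $F$ is pseudomonotone with respect to $S$:

$$\langle \zeta,u-x^*\rangle\ge0,\quad\forall\,u\in C,\ \zeta\in F(u),\ x^*\in S. \tag{1.2}$$

Section 2 states the algorithm and examines one iteration. Section 3 proves the convergence theorem. Section 4 applies the same argument to the algorithmic framework of [3].

## 2 Algorithms

Continuity of $F$ means that two properties hold at each $x\in C$.

- *Upper semicontinuity:* an open set that contains $F(x)$ also contains $F(x')$ for all $x'\in C$ near $x$.
- *Lower semicontinuity:* if $x_j\to x$ in $C$, then each point of $F(x)$ is the limit of a sequence $u_j\in F(x_j)$.

We write $\operatorname{gph}F:=\{(x,\xi):x\in C,\ \xi\in F(x)\}$. The Euclidean projection $\Pi_C$ is nonexpansive, and a point $p\in C$ equals $\Pi_C(w)$ if and only if

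$$\langle w-p,\,p-u\rangle\ge0,\quad\forall\,u\in C; \tag{2.1}$$

see [2, Section 1.5]. For $\mu>0$, define the residual

$$r_\mu(x,\xi):=x-\Pi_C(x-\mu\xi),$$

which is a continuous function of $(x,\xi)$.

**Proposition 2.1.** *A pair $(x,\xi)\in\operatorname{gph}F$ solves* (1.1) *exactly when $r_\mu(x,\xi)=0$.*

*Proof.* Take $w=x-\mu\xi$ and $p=x$ in (2.1). □

**Algorithm 2.2** (Fang and He [3]). Fix $x_0\in C$, $\sigma>0$, $\gamma\in(0,1)$ and $\mu\in(0,1]$ with $c:=\mu^{-1}-\sigma>0$. For $i=0,1,2,\dots$, perform the following steps.

**Step 1.** Stop if $r_\mu(x_i,\xi)=0$ for some $\xi\in F(x_i)$. Otherwise pick any $\xi_i\in F(x_i)$ and put $r_i:=r_\mu(x_i,\xi_i)$.

**Step 2.** Let $\eta_i$ be the first of the numbers $t=1,\gamma,\gamma^2,\dots$ for which

$$\langle \xi_i-\Pi_{F(x_i-tr_i)}(\xi_i),\,r_i\rangle\le\sigma\|r_i\|^2, \tag{2.2}$$

and put $y_i:=\Pi_{F(x_i-\eta_ir_i)}(\xi_i)$.

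**Step 3.** Put

$$d_i:=\eta_i(r_i-\mu\xi_i)+y_i,\qquad g_i:=\eta_i\langle r_i-\mu\xi_i+y_i,\,r_i\rangle, \tag{2.3}$$

$$x_{i+1}:=\Pi_C(x_i-\alpha_id_i),\qquad\text{where }\alpha_i:=g_i/\|d_i\|^2. \tag{2.4}$$

**Remark 2.3.** For $t\in[0,1]$, the point $x_i-tr_i$ lies on the segment from $x_i$ to $\Pi_C(x_i-\mu\xi_i)$. It therefore belongs to $C$, and (2.2) makes sense. Our parameter range contains the range $0<\mu<\min\{1,1/\sigma\}$ of [3]. It also allows $\mu=1$ with $\sigma<1$, the choice made in the experiments of [3].

In the rest of this section we drop the index $i$. Thus $r,\eta,y,d,g,\alpha$ are the quantities computed from a pair $(x,\xi)\in\operatorname{gph}F$, and $x^+$ is the next iterate.

**Proposition 2.4.** *Let $K\subset\operatorname{gph}F$ be a compact set on which $r_\mu$ has no zero. Then there is $\varepsilon>0$ such that, for every $(x,\xi)\in K$, Step 2 is finite and*

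$$\eta\ge\varepsilon,\qquad \|r\|\ge\varepsilon,\qquad\|y\|\le1/\varepsilon.$$

*Proof.* On the compact set $K\times[0,1]$, consider

$$e(x,\xi,t):=\operatorname{dist}\bigl(\xi,\,F(x-t\,r_\mu(x,\xi))\bigr).$$

This real function is upper semicontinuous. Indeed, let $(x_j,\xi_j,t_j)\to(x,\xi,t)$. Lower semicontinuity of $F$ gives points $u_j\in F(x_j-t_jr_\mu(x_j,\xi_j))$ tending to $\Pi_{F(x-tr)}(\xi)$, and then $e(x_j,\xi_j,t_j)\le\|\xi_j-u_j\|\to e(x,\xi,t)$.

Consequently the subset of $K\times[0,1]$ where $e\ge\sigma\|r\|$ is compact. It has no point with $t=0$, because there $e=0$ and $r\neq0$. Hence there is $\tau\in(0,1]$ such that

$$e<\sigma\|r\|\quad\text{on }K\times[0,\tau).$$

The left side of (2.2) is at most $e\|r\|$, so every $t\in[0,\tau)$ passes the test. Since $[\gamma\tau,\tau)$ contains one of the trial values, Step 2 is finite and $\eta\ge\gamma\tau$.

Finally, the positive continuous function $\|r\|$ is bounded away from zero on $K$. Also $\|y\|\le\|\xi\|+e(x,\xi,\eta)$ is bounded, because an upper semicontinuous real function on a compact set is bounded above. □

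**Lemma 2.5.** *Let $(x,\xi)\in\operatorname{gph}F$ and $r\ne0$. Then Steps 2 and 3 are well defined, and*

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\left(\frac{c\,\eta\|r\|^2}{\|d\|}\right)^2,\quad\forall\,x^*\in S. \tag{2.5}$$

*Proof.* Step 2 is finite by Proposition 2.4 with $K=\{(x,\xi)\}$. Put $v:=r-\mu\xi$, so that $d=\eta v+y$ and $g=\eta\langle v+y,r\rangle$. With $w=x-\mu\xi$ and $p=x-r$, inequality (2.1) reads

$$\langle v,\,x-r-u\rangle\ge0,\quad\forall\,u\in C.$$

The choice $u=x$ gives $\langle v,r\rangle\le0$. Using $\mu\le1$ and then (2.2), we get

$$g\ge\eta\langle\mu^{-1}v+y,\,r\rangle=\eta\bigl(\mu^{-1}\|r\|^2-\langle\xi-y,r\rangle\bigr)\ge c\,\eta\|r\|^2>0. \tag{2.6}$$

The choice $u=x^*\in S$, together with (1.2) for $y\in F(x-\eta r)$, gives

$$\langle d,x-x^*\rangle-g=\eta\langle v,\,x-r-x^*\rangle+\langle y,\,x-\eta r-x^*\rangle\ge0. \tag{2.7}$$

Since $S\neq\emptyset$ and $g>0$, it follows that $d\ne0$, so Step 3 is well defined. By nonexpansiveness of $\Pi_C$ and (2.7),

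$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\alpha g+\alpha^2\|d\|^2=\|x-x^*\|^2-\frac{g^2}{\|d\|^2}. \tag{2.8}$$

Now (2.6) yields (2.5). □

The last lemma is a textbook fact, whose proof we include for completeness.

**Lemma 2.6.** *If $D\subset C$ is compact, then so is $\{(x,\xi)\in\operatorname{gph}F:x\in D\}$.*

*Proof.* Given a sequence $(x_j,\xi_j)$ in this set, we may assume that $x_j\to x\in D$. Upper semicontinuity gives $\operatorname{dist}(\xi_j,F(x))\to0$. As $F(x)$ is compact, a subsequence of $\{\xi_j\}$ converges to a point of $F(x)$. □

## 3 Main Results

We can now prove [3, Theorem 3.1].

**Theorem 3.1.** *Let $F:C\to2^{\mathbb{R}^n}$ be continuous with nonempty compact convex values, let $S\ne\emptyset$, and assume* (1.2). *Then Algorithm 2.2 is well defined. For any choice of the $\xi_i$, it either stops at a point of $S$ after finitely many iterations or produces a sequence $\{x_i\}$ that converges to a point of $S$.*

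*Proof.* The algorithm is well defined by Lemma 2.5, and it can stop only in $S$ by Proposition 2.1. Suppose that it does not stop. By (2.5), $\|x_i-x^*\|$ is nonincreasing for every $x^*\in S$. Thus $\{x_i\}$ is bounded, and by Lemma 2.6 the closure

$$K:=\overline{\{(x_i,\xi_i):i\ge0\}}$$

is a compact subset of $\operatorname{gph}F$.

Suppose that $r_\mu$ has no zero on $K$. Then Proposition 2.4 gives $\eta_i\ge\varepsilon$, $\|r_i\|\ge\varepsilon$ and $\|y_i\|\le1/\varepsilon$ for all $i$. As $K$ is compact, $r_i$ and $\xi_i$ are bounded too, so $\|d_i\|\le M$ for some $M>0$. By (2.5), every iteration lowers the nonnegative number $\|x_i-x^*\|^2$ by at least $(c\varepsilon^3/M)^2$, which is impossible.

Hence $r_\mu(\bar x,\bar\xi)=0$ for some $(\bar x,\bar\xi)\in K$, and so $\bar x\in S$. The sequence $\|x_i-\bar x\|$ is therefore nonincreasing, and its infimum is $0$ by the definition of $K$. Thus $x_i\to\bar x$. □

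**Remark 3.2.** Each hypothesis on $F$ has one role. Lower semicontinuity gives Proposition 2.4, condition (1.2) gives (2.7), and upper semicontinuity with compact values gives Lemma 2.6. Convexity of the values serves only to make the nearest point in (2.2) unique. The theorem and its proof remain valid for nonconvex compact values if any nearest point is used in the test and the accepted one is taken as $y_i$.

## 4 Algorithmic Framework

Proposition 2.4 does not involve Step 3 or condition (1.2), and it holds for all $\sigma,\mu>0$. The argument therefore also gives the two convergence theorems of [3, Section 4].

**Algorithm 4.1.** Fix $x_0\in C$, $\sigma>0$, $\mu>0$ and $\gamma\in(0,1)$. Proceed as in Algorithm 2.2, but replace (2.3) by any choice of a vector $d_i\ne0$ and a number $g_i>0$.

**Theorem 4.2.** *Let $F$ be continuous on $C$ with nonempty compact convex values, and let $S\ne\emptyset$. Suppose that there are constants $\theta,M>0$ such that every iteration of Algorithm 4.1 satisfies*

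$$\theta\eta_i\|r_i\|^2\le g_i\le\langle d_i,x_i-x^*\rangle,\quad\forall\,x^*\in S, \tag{4.1}$$

$$\|d_i\|\le M\bigl(1+\|r_i\|+\|\xi_i\|+\|y_i\|\bigr). \tag{4.2}$$

*Then the algorithm either stops at a point of $S$ or produces a sequence that converges to a point of $S$.*

*Proof.* By (4.1), the computation (2.8) gives (2.5) with $\theta$ in place of $c$. The proof of Theorem 3.1 now applies, with (4.2) supplying the bound on $d_i$. □

This contains [3, Theorem 4.4], where $\|d_i\|\le M$ is assumed. The next statement contains [3, Theorem 4.6].

**Corollary 4.3.** *Under the assumptions of Theorem 3.1, its conclusion still holds if Algorithm 2.2 uses the direction $d_i=y_i+\eta_ir_i$, with $g_i$ as in* (2.3).

*Proof.* The new direction is the old one plus $\mu\eta_i\xi_i$, and $\langle\xi_i,x_i-x^*\rangle\ge0$ by (1.2). Hence (2.6) and (2.7) give (4.1) with $\theta=c$, and in particular $d_i\ne0$. Condition (4.2) holds with $M=1$. □
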